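# How Far the ALICE Criterion Can Be Optimized: A Sharp κ/ln κ Threshold for Choosing Inputs under Given Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The active learning method ALICE (Sugiyama, 2006) scores a batch of training inputs by the conditional variance $J$ of importance-weighted least squares. How to minimize $J$ was left open. We study this question on a finite input domain, with the training density given and the batch free. Let $b$ be the number of basis functions and $\kappa$ the ratio of the largest importance weight to the smallest. We give a polynomial-time method whose approximation factor is $(1+o(1))\kappa/\ln\kappa$ as $\kappa\to\infty$, provided that the batch size exceeds a polynomial in $b$ and $\kappa$. The Kantorovich inequality gives only about $\kappa/4$. Our main result is that this factor is optimal, including its leading constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without any complexity assumption, the same factor is the worst-case gap between optimally designed weighted and ordinary least squares for large batches. Finally, for Wiens's optimal density and its variants, with $\kappa$ unrestricted, approximation within $c\sqrt b$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

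**Keywords:** Active Learning, Importance-Weighted Least Squares, Optimal Design, Kantorovich Inequality, Hardness of Approximation.

## 1. Introduction

Sugiyama (2006) compares three variance criteria for choosing training inputs in linear regression. The classical criterion $J_O$ is the variance of ordinary least squares (OLS). For large batches it can be minimized almost exactly by convex optimization. The criterion $J_W$ of Wiens (2000) is the asymptotic variance of importance-weighted least squares (WLS), and its minimizer has a closed form. The ALICE criterion $J$ is the variance of WLS given the realized inputs.

ALICE draws one batch from each candidate density and keeps the batch with the smallest $J$. Sugiyama (2006, Section 5) asks for a better optimization strategy, and suggests Wiens's density and its variants as candidates. For a single draw from a fixed density, $J$ is asymptotically equivalent to $J_W$. A first-order improvement must therefore come from searching among batches. In this paper, we determine how well such a search can do.

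**A Sharp Threshold:** Suppose that the importance weights vary by a factor $\kappa$. We show that the OLS covariance of any design is an integral of the WLS covariances of its exponential tilts. For large batches, this gives an efficient method with approximation factor asymptotic to $\kappa/\ln\kappa$ (Theorem 1). We then show that no efficient method achieves $(1-\varepsilon)\kappa/\ln\kappa$ for any sufficiently large fixed $\kappa$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). This holds at batch sizes for which $J_O$ is easy to minimize.

**Wiens's Density:** The recommended candidates do not remove the difficulty. Under the same assumption, an efficient method that uses Wiens's density, or any density within a factor $2^b$ of it, loses a factor of order $\sqrt b$ on some instances (Theorem 3).

**Scope:** Our results are worst-case statements about the value of $J$, which is proportional to the expected generalization error when the model is correct. The bias bound of Sugiyama (2006) assumes independently drawn inputs, and we make no claim about the bias of an optimized batch. It also matters that the density is restricted. If the test density itself is allowed and the batch is free, then constant weights are best by the Gauss–Markov theorem, and the problem reduces to minimizing $J_O$.

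**Organization:** Section 2 derives the optimization method, and Section 3 gives the lower bounds. Section 4 compares them with earlier work, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Derivation of an Optimization Method

In this section, we formulate the problem and derive the tilting method.

### 2.1 Problem Formulation

An instance consists of:

- a finite domain with rational feature vectors $\varphi(x)$ spanning $\mathbb R^b$;
- strictly positive rational test and training distributions $q$ and $p$;
- a batch size $n$, written in unary.

Put
$$U=\sum_xq(x)\varphi(x)\varphi(x)^\top,\qquad w=q/p,\qquad \kappa=\max w/\min w .$$
A *batch* is a list of $n$ points, with repetitions allowed. We identify it with its vector $\xi$ of relative frequencies. For any nonnegative vector $\xi$, let
$$M(\xi)=\sum_x\xi(x)\varphi(x)\varphi(x)^\top,\qquad \Omega(\xi)=M(w\xi)^{-1}M(w^2\xi)M(w\xi)^{-1}.$$
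Under independent noise of unit variance, the WLS estimator has covariance $\Omega(\xi)/n$. The criteria in Eqs.(12) and (13) of Sugiyama (2006) are
$$J=\tfrac1n\operatorname{tr}(U\Omega(\xi)),\qquad J_O=\tfrac1n\operatorname{tr}(UM(\xi)^{-1}).$$
Both are infinite if $M(\xi)$ is singular. Their minima over batches are denoted by $J^*$ and $J_O^*$. Rescaling $w$ does not change $\Omega$, so we take $1\le w\le\kappa$.

The Gauss–Markov theorem and the matrix Kantorovich inequality (Marshall and Olkin, 1990) give
$$M(\xi)^{-1}\preceq\Omega(\xi)\preceq\frac{(1+\kappa)^2}{4\kappa}M(\xi)^{-1}.\tag{1}$$
Thus $J_O^*\le J^*$, and ignoring the weights when choosing the batch loses at most about $\kappa/4$.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2 Weakly Informative Points with Large Weights

Suppose that one parameter is measured by two groups of points. The first has weight $1$ and information $1$. The second has weight $\kappa$ and information $x$. The WLS variance is
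$$\frac{1+\kappa^2x}{(1+\kappa x)^2}.\tag{2}$$
This is at most $1$ at $x=0$ and $x=1$, but equals $(1+\kappa)/4$ at $x=1/\kappa$. The variance is therefore neither monotone nor convex in the design. However, the peak has constant width on the scale of $\ln x$. A method that scans a range of length $\ln\kappa$ on this scale should usually miss it.

### 2.3 Exponential Tilting

For a probability vector $\xi$ and $s\ge0$, define
$$\xi_s(x)=\frac{e^{sw(x)}\xi(x)}{w(x)Z(s)},\qquad Z(s)=\sum_x\frac{e^{sw(x)}\xi(x)}{w(x)}.$$

**Lemma 1** *If $M(\xi)$ is nonsingular, then*
$$\int_0^\infty\Omega(\xi_s)\,\frac{ds}{Z(s)}=M(\xi)^{-1}.$$

This identity suggests the method in Figure 1.

> **Input:** An instance with $\kappa>1$, and an accuracy $\varepsilon$.
>
> 1. Find a probability vector $\xi$ on at most $2b^2$ points that minimizes $\operatorname{tr}(UM(\xi)^{-1})$ within a factor $1+\varepsilon$.
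> 2. Mix $\xi$ with the uniform distribution on its support, giving the latter weight $\varepsilon$.
> 3. Put $s_1=\frac{\ln\kappa}{\kappa-1}+\frac{\ln(1/\varepsilon)}{\kappa}$. For each $s$ on a grid of spacing $\varepsilon\kappa^{-3/2}$ in $[0,s_1]$, round $\xi_s$ to a batch with the same support.
>
> **Output:** The batch with the smallest $J$.

Figure 1: Minimizing $J$ by exponential tilting.

Define
$$R(\kappa)=\Big(1-(1-\kappa^{-1})\kappa^{-1/(\kappa-1)}\Big)^{-1}=(1+o(1))\frac{\kappa}{\ln\kappa}\qquad(\kappa\to\infty).$$

**Theorem 1** *Let $\kappa>1$, $0<\varepsilon<1$ and $n\ge Cb^2\kappa^{3/2}\varepsilon^{-3}$. A batch satisfying*
$$J\le(1+\varepsilon)R(\kappa)J_O^*\le(1+\varepsilon)R(\kappa)J^*$$
*can be found in deterministic polynomial time.*

Eq.(1) is better for small $\kappa$. At $\kappa=100$ and $1000$, it gives $25.5$ and $250.5$, whereas $R(\kappa)$ is about $18.2$ and $126.8$.

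## 3. Limits of Optimization

In this section, we show that Theorem 1 is asymptotically optimal, and then treat Wiens's density. Algorithms may be randomized, with success probability at least $2/3$.

### 3.1 Main Result

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is $\kappa_0$ such that the following holds for all fixed integers $\kappa\ge\kappa_0$ and $t\ge2$. Consider instances whose weights take only the values $1$ and $\kappa$, and in which $n=b^t$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, for every such instance, a batch with $J\le(1-\varepsilon)\frac{\kappa}{\ln\kappa}J^*$.*

*(b) There are such instances, with $b$ arbitrarily large, for which $J^*\ge(1-\varepsilon)\frac{\kappa}{\ln\kappa}J_O^*$.*

For $t\ge3$ and large $b$, these instances meet the batch size condition of Theorem 1.

The idea is to let the points of weight $\kappa$ represent linear equations. A batch must use many of them to estimate a large block of parameters. If the chosen equations are consistent, they carry no information about a second block, which corresponds to $x=0$ in Eq.(2). Otherwise they carry some. We spread the second block over many scales, so that about a $1/\ln\kappa$ fraction of it then lies at the peak of Eq.(2).

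### 3.2 Cuts as Linear Equations

By Håstad (2001), given a multigraph and an integer $K$, it is NP-hard to distinguish a maximum cut of at least $K$ edges (the *yes case*) from one of at most $0.95K$ edges (the *no case*).

Let the graph have $\nu$ vertices, $m$ edges and no loops. We may assume that it is connected, since gluing components at a vertex preserves the maximum cut. We may also assume $m/2\le K\le m$, since otherwise the answer is immediate. We replace each edge by $100\nu$ parallel copies, or any multiple of that number, and rescale $m$ and $K$. Then $K$ is a multiple of $100$ and $\nu\le K/100$.

Give each vertex $u$ a variable $a_u$, fixing one of them at zero. For each edge $uv$, write the two equations
$$a_u-a_v=1,\qquad a_u-a_v=-1 .$$
Denote this system by $Aa=z$, where $A$ is $2m\times(\nu-1)$ and $z\in\{\pm1\}^{2m}$.

**Lemma 2** *(a) In the yes case, some $a^*\in\{0,1\}^{\nu-1}$ satisfies $K'$ equations, where $K\le K'\le m$. The corresponding submatrix $A'$ has full column rank, and $A_i^\top(A'^\top A')^{-1}A_i\le1$ for every row $A_i^\top$ of $A$.*

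*(b) In the no case, for all $\omega\in[0,1]^{2m}$ and all real vectors $a$,*
$$\sum_i\omega_i\le0.95K+\sum_i\omega_i\,|z_i-(Aa)_i| .$$

### 3.3 Construction of the Instances

In this subsection and its proofs, $\kappa$ is sufficiently large. The notation $o(1)$ refers to $\kappa\to\infty$, uniformly in the graph and in $t$. Let $L$ be the least power of two with $L\ge(\kappa mt)^{12}$, and put
$$\theta=1/\lceil\ln\kappa\rceil,\quad N=L^{12},\quad k=N/L,\quad d=0.97NK,\quad P=2Nm .$$
We use the following matrices.

- $\widetilde A=I_N\otimes A$ and $B=I_N\otimes z$ describe $N$ copies of the system.
- $V$ ($P\times d$) and $G$ ($N\times k$) have independent standard Gaussian entries.
- $H$ is a $k\times k$ Hadamard matrix.
- $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ uses all integer powers of $(1+\theta)^2$ in $[\theta/\kappa,\theta^{-4}]$, as nearly equally often as possible.

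The domain has $P$ *heavy* points and $k$ *light* points. Their features are the rows of
$$\Phi_H=[\,\widetilde A,\ V,\ BG\Lambda^{1/2}\,]\qquad\text{and}\qquad[\,0,\ 0,\ H\,],$$
respectively. We call the three parameter blocks $(a,\beta,\gamma)$. Thus $b=N(\nu-1)+d+k\le2d$, and the features span $\mathbb R^b$ almost surely. Set $n=b^t$.

Let $q$ be uniform within each class, with class masses in the ratio $q_H/q_L=\theta^2k/d$. Let $p$ be proportional to $q/\kappa$ on heavy points and to $q$ on light points. The weights are then $\kappa$ and $1$. With $U_H=\Phi_H^\top\Phi_H/P$, the normalized criterion is
$$\mathcal L=\frac{nJ}{q_Lk}=\frac1k\operatorname{tr}\Omega_{\gamma\gamma}+\frac{\theta^2}{d}\operatorname{tr}(U_H\Omega).\tag{3}$$

**Lemma 3** *In the yes case, with probability at least $0.99$, some batch has $\mathcal L\le1+C\theta$. In both cases, $nJ_O^*/(q_Lk)\le1+C\theta$ almost surely.*

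Define the $k\times k$ matrix $S(\xi)$ by
$$u^\top S(\xi)u=\min_{a,\beta}\sum_{i\ \mathrm{heavy}}\xi_i\,(BGu-\widetilde Aa-V\beta)_i^2 .$$
The information about $\gamma$ in the heavy points is $\Lambda^{1/2}S(\xi)\Lambda^{1/2}$. The next lemma is the central step. In the no case, a good batch can neither make $S(\xi)$ very small nor spread out its spectrum.

**Lemma 4** *In the no case, the following holds with probability at least $0.99$. For every batch with $\mathcal L\le\kappa$, there are a number $\rho$ and a symmetric matrix $S'$ such that*
$$\theta^3/\kappa\le\rho\le1,\qquad\|S'-\rho I\|\le\theta\rho,\qquad\operatorname{rank}(S(\xi)-S')\le3k\kappa^{-4}.\tag{4}$$

**Lemma 5** *Every batch satisfying Eq.(4) has $\mathcal L\ge(1-o(1))\kappa/\ln\kappa$.*

It remains to make the Gaussian entries rational.

**Lemma 6** *Consider $r_1$ real polynomials of degree at most $r_2$ in $r_3$ independent standard Gaussian variables. Rounding the variables to multiples of $2^{-j}$ preserves all their signs, including zero signs, with probability at least $1-r_1r_2r_32^{-j}$.*

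**Proof of Theorem 2.** By Lemmas 3–5, the minimum of $\mathcal L$ is at most $1+o(1)$ in the yes case and at least $(1-o(1))\kappa/\ln\kappa$ in the no case, each with probability at least $0.99$.

There are at most $(n+1)^{P+k}$ batches. After clearing determinants, the assertions about each batch are sign conditions on polynomials of degree $O(b)$ in the entries of $V$ and $G$. By Lemma 6, they survive rounding to polynomially many bits with probability $0.99$. Rounded Gaussians can be sampled in polynomial time with negligible total variation error.

The instance has polynomial size, and $\mathcal L$ can be evaluated exactly for any batch. An algorithm as in (a) would therefore distinguish the two cases. For (b), apply the construction to any no case and use the second assertion of Lemma 3. ■

### 3.4 Wiens's Density and Its Variants

The minimizer of $J_W$ is
$$p_W^*(x)\propto q(x)\big(\varphi(x)^\top U^{-1}\varphi(x)\big)^{1/2}.$$
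Call $p$ a *variant* if $2^{-b}\le p/p_W^*\le2^b$ everywhere. Write $J^*(p_W^*)$ for the minimum over batches under $p_W^*$.

**Theorem 3** *There is $c>0$ such that the following holds for all fixed integers $t\ge2$ and $b_0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No polynomial-time algorithm finds, for every $(\varphi,q,n)$ with $b\ge b_0$ and $n=b^t$, a rational variant $p$ and a batch whose criterion under $p$ satisfies $J\le c\sqrt b\,J^*(p_W^*)$.*

Rationality is no restriction, since polynomial precision in $p$ suffices by Eq.(5) below. The instances in this theorem have exponentially large $\kappa$.

## 4. Relation to Existing Results

In this section, we compare the theorems with earlier work and identify the ideas that we borrow.

### 4.1 Optimal Design for OLS

With repetitions allowed, Nikolov et al. (2019) approximate $J_O^*$ within $n/(n-b+1)$, measured against its convex relaxation. They also prove hardness within a constant factor when $n=b$. Allen-Zhu et al. (2021) obtain factor $1+\varepsilon$ for a broad class of convex criteria once $n$ is of order $b/\varepsilon^2$. Bansal and Xu (2026) prove hardness for A- and E-optimal design under partition constraints.

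**Comparison with Theorems 2 and 3:** Our instances have no side constraints, and $n$ may be any fixed power $b^t$ with $t\ge2$. The difficulty comes from the weights alone.

The method of Nikolov et al. also gives an $O(b)$ approximation to $J^*$ for arbitrary weights. Select $b$ points with it and repeat each at least $\lfloor n/b\rfloor$ times. On such a batch, WLS and OLS coincide. Under our complexity assumption, the best factor in terms of $b$ thus lies between orders $\sqrt b$ and $b$.

### 4.2 Least Squares with Prescribed Weights

The factor in Eq.(1) goes back, in statistics, to Tukey (1948), and is sharp for a fixed design. Dette et al. (2013) study a related nonconvex design criterion for least squares with correlated errors. Sugiyama and Nakajima (2009) and Haberstich et al. (2022) select among randomly drawn batches for WLS. We know of no earlier approximation threshold for $J$.

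**Comparison with Theorems 1 and 2:** For large batches, redesigning the inputs lowers the worst-case cost of the weights from about $\kappa/4$ to $\kappa/\ln\kappa$, and no further. Multiplying features and outputs by $\sqrt w$ turns WLS into OLS with error variances $w$. Both theorems therefore also apply to designing for OLS under heteroscedasticity, with loss matrix $U$.

### 4.3 Proof Techniques

Hardness of finding large consistent subsystems of linear equations is classical (Amaldi and Kann, 1995). The leave-one-out calculation in Appendix D is standard in random matrix theory (Silverstein and Bai, 1995). Our union bound over batches relies on spectral statistics concentrating at a speed quadratic in the dimension, as in Guionnet and Zeitouni (2000). Theorem 3 uses the singular value estimate of Szarek (1990).

## 5. Conclusions

For a given training density and large batches, the ALICE criterion has approximation threshold $(1+o(1))\kappa/\ln\kappa$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. One convex program followed by a one-dimensional search attains it. Restricting attention to Wiens's density does not make the problem easy.

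The constant $\kappa_0$ in our proof is very large, and the threshold for moderate $\kappa$ remains open. So do the gap between $\sqrt b$ and $b$, and the existence of deterministic reductions.

## Appendix A. Proofs of Lemma 1 and Theorem 1

Let $M_s=M(e^{sw}\xi)$. Then $M(w\xi_s)=M_s/Z(s)$ and $M(w^2\xi_s)=\dot M_s/Z(s)$. Hence
$$\Omega(\xi_s)/Z(s)=M_s^{-1}\dot M_sM_s^{-1}=-\frac{d}{ds}M_s^{-1}.$$
Since $M_s\succeq e^sM(\xi)$, integration proves Lemma 1.

For Theorem 1, it suffices to obtain the factor $1+O(\varepsilon)$ for small $\varepsilon$. Step 1 is a convex program followed by Carathéodory reduction. After Step 2, we have $\operatorname{tr}(UM(\xi)^{-1})\le(1+O(\varepsilon))nJ_O^*$, and every positive mass is at least $\varepsilon/(2b^2)$.

Convexity of $w\mapsto e^{sw}/w$ gives $1/Z(s)\ge\min(e^{-s},\kappa e^{-\kappa s})$. The two terms cross at $s_0=\ln\kappa/(\kappa-1)$, so
$$\int_0^{s_1}\frac{ds}{Z(s)}\ge1-e^{-s_0}+(1-\varepsilon)e^{-\kappa s_0}\ge\frac{1-\varepsilon}{R(\kappa)} .$$
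By Lemma 1, some $s\in[0,s_1]$ has $\operatorname{tr}(U\Omega(\xi_s))\le(1+O(\varepsilon))R(\kappa)nJ_O^*$.

We next need a stability bound. If the entries of $w\xi$ and $w^2\xi$ change by factors in $[1-\delta,1+\delta]$, where $\delta\le1/2$, then the new matrix $\Omega'$ satisfies
$$\Omega'\preceq(1+\delta)(1+2\delta\sqrt\kappa)^2\,\Omega .\tag{5}$$
To see this, write $D=M(w\xi)$ and $E=M(w^2\xi)$, so that $D\preceq E\preceq\kappa D$. With $|u|_E^2=u^\top Eu$,
$$|(D'^{-1}-D^{-1})u|_E\le2\delta\sqrt\kappa\,|D^{-1}u|_D\le2\delta\sqrt\kappa\,|D^{-1}u|_E .$$
Eq.(5) follows from this and $E'\preceq(1+\delta)E$.

Moving $s$ to the grid changes each mass by a relative amount $O(\varepsilon/\sqrt\kappa)$. On $[0,s_1]$ we have $Z(s)\le e^s/\varepsilon$, so each positive mass of $\xi_s$ is at least $\varepsilon^2/(2b^2\kappa)$. Rounding by $O(1/n)$ is therefore also a relative change of $O(\varepsilon/\sqrt\kappa)$. Eq.(5) completes the proof. ■

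## Appendix B. Proof of Lemma 2

(a) Let $a^*$ indicate the side of a maximum cut that omits the fixed vertex. It satisfies one equation for each cut edge. The cut edges form a connected spanning subgraph, since otherwise flipping one component would enlarge the cut. Each cut edge has at least $\nu$ copies. The Cauchy–Schwarz inequality along a path therefore gives $(a_u-a_v)^2\le|A'a|^2$ for all $u,v$ and $a$. This proves both claims about $A'$.

(b) Draw $x$ uniformly from $[0,1]$, and split the vertices by the parity of $\lfloor a_u+x\rfloor$. For equation $i$ on edge $uv$, put $e_i=|z_i-(Aa)_i|$. The difference $\lfloor a_u+x\rfloor-\lfloor a_v+x\rfloor$ equals $z_i$ with probability $(1-e_i)_+$. The two such events for an edge are disjoint, and each implies that the edge is cut. Hence
$$\sum_i\omega_i(1-e_i)\le\sum_i(1-e_i)_+\le0.95K.\qquad■$$

## Appendix C. Proof of Lemma 3

Let $\mathcal S$ consist of the $NK'$ heavy points whose equations $a^*$ satisfies. Use each of them $n_1=\lfloor\theta n/(NK')\rfloor$ times, and spread the remaining observations evenly over the light points. Reparametrize by
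$$a'=a+(I_N\otimes a^*)G\Lambda^{1/2}\gamma .$$
The points of $\mathcal S$ now involve only $(a',\beta)$, and the light points involve only $\gamma$. Thus WLS splits into two independent OLS problems, and $\Omega_{\gamma\gamma}\preceq I/(1-2\theta)$.

Consider the first problem with one observation at each point of $\mathcal S$. The prediction variance is at most $1$ on $\mathcal S$. At any other heavy point, block inversion expresses it as
$$h+g^\top W^{-1}g .$$
Here $h\le1$ by Lemma 2(a), and $g\sim\mathcal N(0,(1+h)I_d)$. The matrix $W$ is standard Wishart, independent of $g$, with $r=N(K'-\nu+1)$ degrees of freedom. Since $r-d-1\ge0.02NK$, the expected prediction variance is
$$h+\frac{(1+h)d}{r-d-1}\le100.\tag{6}$$

The entries of $z-Aa^*$ are at most $2$ in absolute value. Including the contribution of $\gamma$, we obtain
$$\mathbb E\operatorname{tr}(U_H\Omega)\le100\,\frac n{n_1}+\frac{4\operatorname{tr}\Lambda}{1-2\theta}\le\frac{Cd}{\theta}.$$
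Markov's inequality and Eq.(3) give the first assertion.

For the second, use each heavy point at least $\theta n/(2P)$ times and each light point at least $(1-2\theta)n/k$ times. Then $\operatorname{tr}(U_HM^{-1})\le2b/\theta$ and $\operatorname{tr}(M^{-1})_{\gamma\gamma}\le k/(1-2\theta)$, which suffices. ■

## Appendix D. Proof of Lemma 4

We use the following standard facts (see Davidson and Szarek, 2001; Halko et al., 2011).

- **(G1)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean, or its median, by more than $x$ with probability at most $2e^{-x^2/(2\ell^2)}$.
- **(G2)** If $Y$ is an $r\times d$ standard Gaussian matrix, the smallest of its $\min(r,d)$ singular values has mean at least $|\sqrt r-\sqrt d|$. Also, $\mathbb E\|DY\|\le\|D\|_F+\sqrt d\,\|D\|$ for any fixed $D$.
- **(G3)** For fixed $\Sigma\succeq0$, with probability at least $0.9$,
$$\|G^\top\Sigma G-(\operatorname{tr}\Sigma)I\|\le C\big(\sqrt{k\operatorname{tr}\Sigma^2}+k\|\Sigma\|\big).$$
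This is Bernstein's inequality applied on a $1/4$-net of the unit sphere.

Put $\eta=L^{-2}$. Differentiation, with $\|Y(Y^\top Y+\eta I)^{-1}\|\le1/(2\sqrt\eta)$, shows that
$$Y\mapsto(Y^\top Y+\eta I)^{-1}\ \text{ is }\eta^{-3/2}\text{-Lipschitz in the Frobenius norm.}\tag{7}$$

In this appendix, $\xi$ denotes the heavy masses only. Define $\Gamma=\Gamma(\xi)$ and $\Gamma_\eta$ by
$$y^\top\Gamma y=\min_a\sum_i\xi_i(y-\widetilde Aa)_i^2,\qquad y^\top\Gamma_\eta y=\min_\beta\big\{|y-V\beta|_\Gamma^2+\eta|\beta|^2\big\}.$$
Note that $0\preceq\Gamma_\eta\preceq\Gamma\preceq\operatorname{diag}(\xi)$. Let
$$Q=(V^\top\Gamma V+\eta I)^{-1},\qquad\Sigma=B^\top\Gamma_\eta B,\qquad S_\eta=G^\top\Sigma G,\qquad T=26\kappa/\theta^2.$$
Replacing $\eta$ by zero defines $\Gamma_0$ and $S_0=S(\xi)$.

**Claim.** *Fix $\xi$ with $\sum_i\xi_i\le1$ and $\max_i\xi_i\le1/(\eta d)$. Except with probability $Ce^{-cNL^2}$, one of the following holds: $\operatorname{tr}Q>Td$; or, for some $\rho\in[\theta^3/\kappa,1]$, all but $k\kappa^{-4}$ eigenvalues of $S_\eta$ are within $\theta\rho/2$ of $\rho$.*

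By Eq.(7), $\operatorname{tr}Q$ is $\eta^{-2}$-Lipschitz in $V$. If $\mathbb E\operatorname{tr}Q>2Td$, then (G1) gives the first alternative except with probability $2e^{-N^2/(2L^8)}$. We may therefore assume that
$$\tau:=\mathbb E\operatorname{tr}Q+\eta^{-1}\le3Td .$$
Set $\rho=\mathbb E\operatorname{tr}\Sigma$, which is at most $\sum_i\xi_i\le1$. Steps 1–3 prove the claim, and Step 4 deduces the lemma.

**Step 1: A lower bound on $\rho$.** Work in an eigenbasis of $\Gamma$, with eigenvalues $\mu_i$. The rows $v_i$ of $V$ remain independent standard Gaussian vectors. Let $Q_{-i}$ be $Q$ with row $i$ omitted, and put $\ell_i=v_i^\top Q_{-i}v_i$. Interlacing gives $\mathbb E\ell_i=\mathbb E\operatorname{tr}Q_{-i}\le\tau$.

We have $\Gamma_\eta=\Gamma-\Gamma VQV^\top\Gamma$, and the Sherman–Morrison formula gives
$$(\Gamma_\eta)_{ii}=\frac{\mu_i}{1+\mu_i\ell_i},\qquad d-\eta\operatorname{tr}Q=\sum_i\frac{\mu_i\ell_i}{1+\mu_i\ell_i}.$$
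The off-diagonal entries of $\Gamma_\eta$ have mean zero by sign symmetry. Jensen's inequality, applied to both expressions, yields
$$\tau\,\mathbb E\Gamma_\eta\succeq\tau\Gamma(I+\tau\Gamma)^{-1},\qquad\operatorname{tr}\big(\tau\Gamma(I+\tau\Gamma)^{-1}\big)\ge d-\eta\tau\ge0.96NK .$$

The quadratic form of $\tau\Gamma(I+\tau\Gamma)^{-1}$ is $\min_u\{\tau|y-u|_\Gamma^2+|u|^2\}$. Return to the original coordinates and minimize over $u$ before $a$. This shows that
$$\tau\Gamma(I+\tau\Gamma)^{-1}=\Gamma(\omega),\qquad\omega_i=\frac{\tau\xi_i}{1+\tau\xi_i}\in[0,1].$$
In particular, $s:=\sum_i\omega_i\ge\operatorname{tr}\Gamma(\omega)\ge0.96NK$.

The number $E=\operatorname{tr}(B^\top\Gamma(\omega)B)$ is the sum, over the $N$ copies, of the least $\omega$-weighted squared residual of $Aa=z$. Lemma 2(b) and the Cauchy–Schwarz inequality give $s\le0.95NK+\sqrt{sE}$. Hence $E\ge10^{-4}d$, and
$$\rho\ge E/\tau\ge10^{-4}/(3T)\ge\theta^3/\kappa .$$

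**Step 2: The typical spectrum.** With $Y=\Gamma^{1/2}V$, we have
$$\Gamma_\eta=\eta\,\Gamma^{1/2}(YY^\top+\eta I)^{-1}\Gamma^{1/2}.\tag{8}$$
Also, $\|BB^\top\|_F=2m\sqrt N$. By Eq.(7), the Lipschitz constant of $\operatorname{tr}\Sigma$ in $V$ is at most
$$2m\sqrt N\,\eta^{-1/2}(\eta d)^{-3/2}\le CL^{-8}.$$
Thus $|\operatorname{tr}\Sigma-\rho|\le CL^{-8}$ with probability at least $0.9$.

At most $d/4$ eigenvalues of $\Gamma$ exceed $4/d$. In the eigenbasis, let $V_1$ be the corresponding rows of $V$. Let $V_2$ be the other rows and $\Gamma_2$ their block of $\Gamma$. By (G1) and (G2), with probability at least $0.9$, the matrix $V_1$ has a right inverse $V_1^+$ of norm at most $4/\sqrt d$, and $\|\Gamma_2^{1/2}V_2\|\le5$.

For a unit vector $y=(y_1,y_2)$, the choice $\beta=V_1^+y_1$ (zero if $V_1$ is empty) then gives $y^\top\Gamma_\eta y\le500/d$. Since $\|B\|^2=2m$, it follows that $\|\Sigma\|\le C/N$. Applying (G3) conditionally on $V$, we find that with probability at least $0.7$,
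$$\|S_\eta-\rho I\|\le CL^{-1/2}.\tag{9}$$

**Step 3: Reducing the failure probability.** Let
$$F=\|(S_\eta+\eta I)^{-1}-(\rho+\eta)^{-1}I\|_F .$$
By Eq.(9), its median is at most $C\sqrt{k/L}/\rho^2$.

The matrix $(S_\eta+\eta I)^{-1}$ is the lower right block of $(\widetilde Y^\top\widetilde Y+\eta I)^{-1}$, where $\widetilde Y=\Gamma^{1/2}[V,BG]$. By Eq.(7), the Lipschitz constant of $F$ in $(V,G)$ is at most $\eta^{-2}\sqrt{2m/d}\le CL^4/\sqrt N$. Applying (G1) with $x=\sqrt{k/L}$ gives $F^2\le Ck/(L\rho^4)$, except with probability $2e^{-cNL^2}$.

Since $\eta\le\rho\le1$, each eigenvalue of $S_\eta$ farther than $\theta\rho/2$ from $\rho$ contributes at least $c\theta^2$ to $F^2$. There are therefore at most $Ck/(L\rho^4\theta^2)\le k\kappa^{-4}$ such eigenvalues. This proves the claim.

**Step 4: All batches.** For each batch, put $\xi_i'=\min(\xi_i,1/(\eta d))$. There are at most $(n+1)^P\le\exp(CNmt\ln L)$ such vectors. The claim thus holds for all of them with probability $1-o(1)$.

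Two further events have probability $1-o(1)$. First, every row of $G$ has squared norm at most $2k$. Second,
$$U_H\succeq\tfrac1{25}\operatorname{diag}(0,I_d,0).\tag{10}$$
Indeed, the orthogonal complement of the columns of $[\widetilde A,B]$ has dimension at least $0.99P$, whereas $d\le0.485P$. By (G1) and (G2), the projection of $V$ onto it has smallest singular value at least $\sqrt P/5$, except with probability $2e^{-cP}$.

Assume these events, and take a batch with $\mathcal L\le\kappa$. The Gauss–Markov theorem, with $\gamma$ treated as known, gives
$$\Omega_{\beta\beta}\succeq(V^\top\Gamma(\xi)V)^{-1}.\tag{11}$$
By Eqs.(3) and (10), the trace of the right-hand side is at most $25\kappa d/\theta^2$.

The vectors $\xi$ and $\xi'$ differ in at most $\eta d$ coordinates. Hence $\Gamma(\xi)-\Gamma(\xi')$ is positive semidefinite of rank at most $\eta d$. To see this, choose the minimizer for $\xi'$ linearly in $y$. The two minima agree whenever its residual vanishes on those coordinates. The same argument applies to $\Gamma_0$. Therefore
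$$\operatorname{tr}Q(\xi')\le\operatorname{tr}Q(\xi)+d\le Td,\qquad\operatorname{rank}(S_0(\xi)-S_0(\xi'))\le\eta d\le k\kappa^{-4}.$$
In particular, the second alternative of the claim holds for $\xi'$.

It remains to remove $\eta$. At $\xi'$, Eq.(8) gives $\Gamma_\eta-\Gamma_0=\Gamma^{1/2}D\Gamma^{1/2}$, where $D\succeq0$ and $\operatorname{tr}D\le\eta\operatorname{tr}Q\le\eta Td$. Thus
$$\operatorname{tr}\big((S_\eta-S_0)^{1/2}\big)\le\|D^{1/2}\|_F\,\|\Gamma^{1/2}BG\|_F\le\sqrt{2k\eta Td}\le k\sqrt{2Tm/L}.$$
The number of eigenvalues of $S_\eta-S_0$ above $\theta\rho/2$ is then at most $k\sqrt{4Tm/(L\theta\rho)}\le k\kappa^{-4}$.

We have written $S(\xi)-\rho I$ as a sum of two symmetric matrices of norm at most $\theta\rho/2$ and three matrices of rank at most $k\kappa^{-4}$. This is Eq.(4). ■

## Appendix E. Proof of Lemma 5

We may assume that $M(\xi)$ is nonsingular. Let $M_L$ be the information matrix of the light points for $\gamma$. Its diagonal entries are at most $1$, because $H$ has entries $\pm1$. Put $Y=\kappa\Lambda^{1/2}S(\xi)\Lambda^{1/2}$. Eliminating $(a,\beta)$ from the normal equations gives
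$$\Omega_{\gamma\gamma}=(M_L+Y)^{-1}(M_L+\kappa Y)(M_L+Y)^{-1}\succeq\kappa\Psi,$$
where $\Psi=(M_L+Y)^{-1}Y(M_L+Y)^{-1}$.

Define $Y'$ and $\Psi'$ in the same way from $S'$. Then $\Psi-\Psi'$ has rank at most $9k\kappa^{-4}$, and $\Psi'\preceq Y'^{-1}\preceq\kappa^2I$. Interlacing gives
$$\operatorname{tr}\Psi\ge\operatorname{tr}\Psi'-9k\kappa^{-2}.$$

Let $y_i=\kappa\rho\lambda_i$, and let $u$ be the $i$-th column of $(M_L+Y')^{-1}$. Then
$$u_i\ge\frac1{(M_L+Y')_{ii}}\ge\frac1{1+(1+\theta)y_i}.$$
Since $Y'\succeq(1-\theta)\operatorname{diag}(y)$,
$$\Psi'_{ii}=u^\top Y'u\ge(1-C\theta)\frac{y_i}{(1+y_i)^2}.$$

The distinct values of $y_i$ form a geometric progression with ratio $(1+\theta)^2$. By Eq.(4), its range covers $[2\theta,1/(2\theta)]$. The sum of $y/(1+y)^2$ over these values is therefore at least
$$\frac{1-C\theta}{2\theta}\int_{2\theta}^{1/(2\theta)}\frac{dy}{(1+y)^2}=\frac{1-o(1)}{2\theta}.$$
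There are $(1+o(1))\ln\kappa/(2\theta)$ distinct values, and their multiplicities agree up to a factor $1+o(1)$. Hence $\operatorname{tr}\Psi/k\ge(1-o(1))/\ln\kappa$. Eq.(3) completes the proof. ■

## Appendix F. Proof of Lemma 6

Round the variables one at a time, conditioning at each step on all the others. As a function of the current variable, each polynomial either vanishes identically or has at most $r_2$ roots. In the first case its sign is unchanged. In the second, a change requires a root within $2^{-j}$ of the variable, which has probability at most $r_22^{-j}$. Sum over variables and polynomials. ■

## Appendix G. Proof of Theorem 3

**The instance.** Use one copy of the system in Section 3.2, so that $d=0.97K$ and $P=2m\le5d$. By repeating edges, make $d$ larger than any required constant. Let $V$ be a $P\times d$ standard Gaussian matrix.

The parameters are $(a,\beta,\gamma,\gamma')$, the last two being scalars. Thus $b=\nu+d+1\le2d$. The points are listed below, with $\zeta\in(0,1]$ to be chosen later.

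| Points | Features | Unnormalized $q$ per point |
|---|---|---|
| $P$ heavy points | rows of $[A,\ V,\ z/d,\ 0]$ | $1/(Pd)$ |
| one extra point | $(0,\ 0,\ 1/d,\ 0)$ | $d^2$ |
| two light points | $(0,\ 0,\ \pm1,\ 1)$ | $\zeta$ |

Let $U_H$ again be the average of $\varphi\varphi^\top$ over heavy points. Up to the normalization of $q$, the value of $nJ$ is
$$\mathcal L=\Omega_{\gamma\gamma}+\operatorname{tr}(U_H\Omega)/d+2\zeta(\Omega_{\gamma\gamma}+\Omega_{\gamma'\gamma'}).$$
Eqs.(6), (10) and (11) hold here with the same proofs.

Under $p_W^*$, the weight of $x$ is proportional to $\sqrt{q(x)/h(x)}$, where
$$h(x)=q(x)\max_{\alpha\ne0}\frac{(\varphi(x)^\top\alpha)^2}{\alpha^\top U\alpha}\le1 .$$
Taking $\alpha$ along $\gamma'$ gives $h\ge1/2$ at the light points. At heavy point $i$, taking $\alpha=(0,v_i,0,0)$ gives $h\ge|v_i|^2/\|V\|^2$. With probability at least $0.99$, this is at least $c$ for all $i$.

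Consequently, the heavy weights under $p_W^*$ agree up to a constant factor. Under every variant, the ratio of a light weight to any non-light weight is at most
$$4^b\sqrt{2\zeta Pd}.\tag{12}$$

**The yes case.** Spread half of the batch over the equations satisfied by $a^*$, and the rest evenly over the two light points. The problem splits as in Appendix C. The light part interpolates two sample means, so it contributes $O(1)$ to $\mathcal L$. By Eq.(1), the heavy part is within a constant factor of OLS. Eq.(6) and Markov's inequality give $\mathcal L\le C$ under $p_W^*$, with probability at least $0.98$.

**The no case.** Let $\mathcal T$ be the set of heavy points used by a nonsingular batch. The matrix $[A,V]$ has full column rank on $\mathcal T$, so $|\mathcal T|\ge\nu-1+d$.

*Case 1: $|\mathcal T|=\nu-1+d$.* Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the columns of $A_{\mathcal T}$. Write $o_i^\top$ for the rows of $O$. For fixed $\mathcal T$, the matrix $W=O^\top V_{\mathcal T}$ is $d\times d$ standard Gaussian. With $\gamma$ known, the least-squares estimator of $\beta$ applies $W^{-1}O^\top$ to the sample means. Eq.(11) and the Cauchy–Schwarz inequality give
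$$\operatorname{tr}\Omega_{\beta\beta}\ge\operatorname{tr}(V^\top\Gamma V)^{-1}=\sum_{i\in\mathcal T}\frac{|W^{-1}o_i|^2}{\xi_i}\ge\Big(\sum_{i\in\mathcal T}|W^{-1}o_i|\Big)^2 .$$

Szarek (1990) proved that, for $1\le r\le d/2$, the $r$ smallest singular values of $W$ are at most $Cr/\sqrt d$, except with probability $Ce^{-cr^2}$. Take $r=\lceil C_1\sqrt d\rceil$ for a large constant $C_1$. Then $|W^{-1}o_i|\ge|\Pi o_i|/(CC_1)$, where $\Pi$ projects onto the corresponding left singular vectors.

By rotational invariance, $\Pi$ is distributed as the projection onto the row space of an $r\times d$ standard Gaussian matrix $Y$. In that representation, $|\Pi o_i|\ge|Yo_i|/\|Y\|$.

Since $\sum_i|o_i|\ge\sum_i|o_i|^2=d$, the sum $\sum_i|Yo_i|$ has mean at least $d\sqrt{r/2}$. It is $\sqrt{2d}$-Lipschitz in $Y$, so it is at least $d\sqrt r/2$ except with probability $2e^{-cdr}$. Also, $\|Y\|\le C_1\sqrt d$ except with probability $2e^{-(C_1-2)^2d/2}$.

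For large $C_1$, these bounds permit a union bound over all $2^P\le2^{5d}$ sets. With probability at least $0.99$, every batch in Case 1 thus has $\operatorname{tr}(V^\top\Gamma V)^{-1}\ge cd^{3/2}$. By Eq.(10), $\mathcal L\ge c\sqrt d$ for any weights.

*Case 2: $|\mathcal T|\ge\nu+d$.* Since $|\mathcal T|>0.95K$, Lemma 2(b) shows that $Aa=z$ is inconsistent on $\mathcal T$. Almost surely, $[A,V,z]$ therefore has full column rank on every such $\mathcal T$.

We now round $V$. The properties needed are Eq.(10), the bounds on $|v_i|^2/\|V\|^2$, the OLS bound in the yes case, the trace bounds in Case 1, and these rank conditions. None involves $\zeta$. They are determined by the signs of at most exponentially many polynomials of polynomial degree. By Lemma 6, polynomially many bits preserve them with probability $0.99$.

On $\mathcal T$, the squared distance from $z$ to the columns of $[A,V]$ is a positive ratio of Gram determinants. After rounding, Hadamard's inequality bounds it below, for all $\mathcal T$ in Case 2, by an efficiently computable $\Delta>0$ of polynomial bit length. Choose $\zeta$, also of polynomial bit length, so that Eq.(12) is at most $\Delta/(nd^2)$.

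The light and non-light points share only the parameter $\gamma$. Eliminating the other parameters gives
$$\widehat\gamma=\frac{s_1\widehat\gamma_1+s_2\widehat\gamma_2}{s_1+s_2}.$$
Here $\widehat\gamma_1$ and $\widehat\gamma_2$ are the independent WLS estimators from the non-light and light points, and $s_1,s_2$ are the corresponding weighted Schur complements. The second term is absent if $s_2=0$.

The number $s_1$ is at least $\Delta/(nd^2)$ times the smallest non-light weight, and $s_2$ is at most the largest light weight. Thus $s_1\ge s_2$ under every variant. Each non-light point has $\gamma$-feature of size $1/d$, so the linear unbiased estimator $\widehat\gamma_1$ has variance at least $d^2/n$. Hence $\mathcal L\ge d^2/4$.

**Conclusion.** With probability at least $0.9$, the yes case has a batch with $\mathcal L\le C$ under $p_W^*$. With the same probability, the no case has $\mathcal L\ge c\sqrt b$ for every variant and every batch. Evaluating the output of an algorithm as in the theorem, with a sufficiently small constant, would distinguish the two cases. ■

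## References

Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. *Mathematical Programming*, 186, 2021.

E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147, 1995.

N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

H. Dette, A. Pepelyshev, and A. Zhigljavsky. Optimal design for linear models with correlated observations. *The Annals of Statistics*, 41, 2013.

A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5, 2000.

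C. Haberstich, A. Nouy, and G. Perrin. Boosted optimal weighted least-squares. *Mathematics of Computation*, 91, 2022.

N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53, 2011.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

A. W. Marshall and I. Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*, 40, 1990.

A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2019.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

M. Sugiyama. Active learning in approximately linear regression based on conditional expectation of generalization error. *Journal of Machine Learning Research*, 7:141–166, 2006.

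M. Sugiyama and S. Nakajima. Pool-based active learning in approximate linear regression. *Machine Learning*, 75, 2009.

S. J. Szarek. Spaces with large distance to $\ell_\infty^n$ and random matrices. *American Journal of Mathematics*, 112, 1990.

J. W. Tukey. Approximate weights. *The Annals of Mathematical Statistics*, 19, 1948.

D. P. Wiens. Robust weights and designs for biased regression models: Least squares and generalized M-estimation. *Journal of Statistical Planning and Inference*, 83:395–412, 2000.
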